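\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SP}{\mathit{SP}}

\title{Distance-based Learning of Acyclic Hypergraphs\\ Beyond Orderliness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallat et al.\ showed that $O(n\Delta\log_\Delta m)$ shortest-path queries suffice to learn orderly hypertrees of diameter at least three with $n$ vertices, $m$ edges and edge degree $\Delta$. We replace both orderliness and the diameter condition by a weaker property, \emph{transparency}, which is necessary for subquadratic learning in every class closed under duplicating vertices. We give an online algorithm that learns all transparent $\gamma$-acyclic hypergraphs within the same bound. For transparent $\alpha$-acyclic hypergraphs, at the most general level of the Fagin hierarchy, we give an offline algorithm with $O(n(\Delta\log_\Delta m+\kappa))$ queries, where $\kappa\le(\Delta+1)^22^\Delta$ bounds the number of twin classes within distance two of a vertex. Both bounds are asymptotically optimal, even among randomized learners.
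\end{abstract}

\section{Introduction}

A shortest-path query ($\SP$-query) reveals the distance between two chosen vertices of a hidden graph or hypergraph. The study of such queries goes back to the reconstruction of evolutionary trees \citep{Hein,KZZ}. For trees with $n$ vertices and degree $\Delta$, \citet{BG} gave an algorithm with $O(n\Delta\log_\Delta n)$ queries, and a matching randomized lower bound for $n$ large compared with $\Delta$. Near-linear algorithms are known for chordal graphs and graphs of bounded treelength \citep{KMZ,Rong,BG,KN}, and $n^{4/3+o(1)}$ expected queries suffice for general connected graphs \citep{BuGa}. All of these results need small vertex degrees. They do not apply to hypergraphs with large edges, where a vertex can have $\Omega(n)$ neighbors.

The hypergraph problem was introduced by \citet{F24}. The strongest result we know of, and our starting point, is due to \citet{F25}. They consider \emph{orderly} hypertrees, in which any two intersections of pairs of distinct edges are equal or disjoint. They prove that those of diameter at least three can be learned with $O(n\Delta\log_\Delta m)$ queries, where $m$ is the number of edges and each edge meets at most $\Delta$ others. Their algorithm also works online, with an overhead quadratic in the length of an initial segment, and it is optimal among deterministic algorithms. Orderly hypertrees lie just below the $\gamma$-acyclic hypergraphs in the hierarchy of \citet{Fagin}, and Fallat et al.\ exhibit a $\gamma$-acyclic family with four edges that needs $\Omega(n^2)$ queries.

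We ask which hypergraphs are responsible for this hardness, and what it costs to learn all the others. We identify a single obstruction, which we call a \emph{decoy}. This is a vertex set that appears, judging by all distances to it, to represent every vertex, although it does not. A hypergraph without a decoy is \emph{transparent}. Every orderly hypertree of diameter at least three is transparent. Unlike orderliness, transparency forbids no pattern of intersections, since any acyclic hypergraph can be made transparent by attaching pendant edges. Our results are as follows.
\begin{itemize}
\item If a hypergraph is not transparent, then learning the hypergraphs obtained from it by duplicating vertices requires $\Omega(n^2)$ queries (Theorem~\ref{thm:hard}).
\item All transparent $\gamma$-acyclic hypergraphs can be learned with $O(n\Delta\log_\Delta m)$ queries, by an online algorithm (Theorem~\ref{thm:online}). The online and offline upper bounds of \citet{F25} both follow (Corollary~\ref{cor:orderly}).
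\item All transparent $\alpha$-acyclic hypergraphs can be learned offline with $O(n(\Delta\log_\Delta m+\kappa))$ queries (Theorem~\ref{thm:alpha}). The local parameter $\kappa$ is bounded in terms of $\Delta$ alone, so the bound is still $O(n\Delta\log_\Delta m)$ when $m$ is large compared with $\Delta$.
\item Both bounds are optimal for randomized learners. An additional term is unavoidable already for $\beta$-acyclic hypergraphs (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}).
\end{itemize}
For classes closed under duplicating vertices, this gives an exact dichotomy at every level of the hierarchy (Corollary~\ref{cor:dichotomy}).

Several ingredients come from earlier work. Our learners maintain representatives much as \citet{Angluin} maintains a closed observation table. Their searches use the greedy ordering of tests of \citet{Moshkov} and \citet{Hegedus}. The offline learner follows \citet{BG} in processing breadth-first layers and searching with separators. The new difficulty is that vertices that look identical at one stage may be told apart much later, and the learner cannot afford to compare them all with each other.

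\section{Preliminaries}

Hypergraphs $H=(V,E)$ are connected, have edges of size at least two, and have no edge contained in another. We write $n=|V|$ and $m=|E|$. The \emph{edge degree} $\Delta$ is the largest number of other edges met by one edge. If $m\ge3$ then $2\le\Delta<m$; if $m\le2$, read both $\Delta$ and $m$ as $2$ in all bounds.

Let $G$ be the graph on $V$ in which two vertices are adjacent if they share an edge of $H$. Distances $d$, neighborhoods $N(\cdot)$ and closed neighborhoods $N[\cdot]$ refer to $G$. A subgraph is \emph{isometric} if it preserves distances. An $\SP$-query $(u,v)$ returns $d(u,v)$. It is convenient to put
\[
\rho(u,v)=\max\{d(u,v),1\}.
\]
Two vertices are \emph{twins} if they lie in the same edges; then $\rho(u,\cdot)=\rho(v,\cdot)$. A \emph{blow-up} of $H$ is obtained by adding twins of existing vertices. We write $\kappa$ for the largest number of twin classes within distance two of a vertex.

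A \emph{join tree} is a tree on $E$ in which the edges containing any given vertex form a subtree. The hypergraph is \emph{$\alpha$-acyclic} if it has a join tree. Equivalently, $G$ is chordal and $E$ is its set of maximal cliques \citep{BFMY}; in particular, $\rho$ determines $H$. It is \emph{$\beta$-acyclic} if every nonempty subfamily of $E$ has a join tree. It is \emph{$\gamma$-acyclic} if, in addition, no set of three vertices $\{x,y,z\}$ is met by three edges in exactly $\{x,y\}$, $\{y,z\}$ and $\{x,y,z\}$. Blow-ups preserve these properties, as well as $m$, $\Delta$ and $\kappa$.

A \emph{hypertree} is a hypergraph whose edges are vertex sets of subtrees of one tree. We use the following facts from \citet[Sections 3 and 4]{F25}. An orderly hypertree is $\gamma$-acyclic. The incidence graph between its edges and its twin classes, called its \emph{skeleton}, is a tree. The distance between vertices of different classes is the number of members of $E$ on the skeleton path between these classes.

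Only queries are counted, and our learners are not told $m$, $\Delta$ or $\kappa$. A \emph{randomized learner with $q$ queries} asks at most $q$ queries and outputs the target with probability at least $2/3$. By averaging, for any distribution on targets some deterministic learner with $q$ queries then succeeds with probability at least $2/3$.

The following lemma is the argument of \citet{Moshkov} and \citet{Hegedus}, in the form we need. A \emph{test} is a yes/no question whose outcome is known for each candidate.

\begin{lemma}\label{lem:search}
Let one member of a finite set $\mathcal Y$ of candidates be hidden, and let $D\ge2$. Suppose that each nonempty $\mathcal Y'\subseteq\mathcal Y$ has a list of at most $D$ tests, each passed by at most half of $\mathcal Y'$. With at most $2D\log_D|\mathcal Y|+D$ tests one can reach a set $\mathcal Y'$ such that the hidden candidate belongs to $\mathcal Y'$ and fails every test on its list.
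\end{lemma}

\begin{proof}
Start with $\mathcal Y'=\mathcal Y$. Go through its list, always choosing the test passed by the most members of $\mathcal Y'$ that fail all preceding tests. Stop if all tests fail. If the $j$-th test is the first to pass, start a new round with the surviving candidates. There are at most $|\mathcal Y'|/\max\{2,j\}$ of them. Since $x/\ln x\le2D/\ln D$ for $2\le x\le D$, we have $j\le2D\log_D\max\{2,j\}$. Summing over the rounds gives the bound.
\end{proof}

\section{Transparent Hypergraphs}

The \emph{row} of a vertex $u$ on a set $Z$ is the vector $(\rho(u,z))_{z\in Z}$.

\begin{definition}
Let $\emptyset\ne Z\subseteq U\subseteq V$. The set $Z$ is \emph{closed in $U$} if every $u\in U$ has the same row on $Z$ as some vertex $\phi(u)\in Z$, its \emph{representative}. We take $\phi(z)=z$ for $z\in Z$. A closed set is a \emph{decoy} if
\[
\rho(u,v)\ne\rho(\phi(u),\phi(v))\quad\text{for some }u,v\in U.
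\]
The set $U$ is \emph{transparent} if it has no decoy, and $H$ is transparent if $V$ is.
\end{definition}

The value $\rho(\phi(u),\phi(v))$ does not depend on the choice of representatives. Whether $Z$ is a decoy in $V$ depends only on which twin classes it meets, so blow-ups of transparent hypergraphs are transparent.

Both hard examples in Section~2 of \citet{F25} have decoys. In a hyperstar, one central vertex forms a decoy. In their four-edge example, one obtains a decoy by deleting the private vertices of the two large edges. In fact every decoy causes hardness.

\begin{theorem}\label{thm:hard}
Let $H$ be a fixed hypergraph that is not transparent. Every randomized learner for the hypergraphs isomorphic to $n$-vertex blow-ups of $H$ needs $\Omega(n^2)$ $\SP$-queries.
\end{theorem}

\begin{proof}
Let $H$ have $\nu$ vertices and a decoy $Z$, and let $b=\lfloor n/\nu\rfloor>\nu$. Divide $n$ positions into blocks $B_z$, $z\in Z$, each of size at least $b$. Plant the vertices $u\notin Z$ at distinct, uniformly random positions, with $u$ in $B_{\phi(u)}$. Fill the rest of $B_z$ with copies of $z$. Call $\rho(z,z')$ the \emph{default} distance between distinct positions in $B_z$ and $B_{z'}$. As $Z$ is closed, a pair has its default distance unless both positions hold planted vertices. For a fixed pair this has probability at most $(\nu/b)^2$. As $Z$ is a decoy, every target has a pair with a non-default distance.

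Run a deterministic learner with $q$ queries on the default answers. If it outputs a hypergraph with a non-default pair, add one such pair to its queries. On a target in which all these pairs have their default distances, the learner makes this same run and fails. So it succeeds with probability at most $(q+1)(\nu/b)^2$.
\end{proof}

Transparency can often be checked as follows. Call a vertex \emph{forced} if it belongs to every set that is closed in $V$.

\begin{lemma}\label{lem:forced}
Every cut vertex of $G$ is forced. Let $W$ be a set of forced vertices. A vertex $u$ is forced if no other vertex has the set $N[u]\cap W$ as its closed neighborhood in $W$. If every $u\notin W$ is a twin of all vertices with the same closed neighborhood in $W$, then $H$ is transparent.
\end{lemma}

\begin{proof}
Let $Z$ be closed in $V$. It is dominating, since $\rho(u,\phi(u))=1$. Suppose that $z,z'\in Z$ are at distance at least two, and let $w$ be a neighbor of $z$ closer to $z'$. Then $\phi(w)$ is also such a neighbor. So $G[Z]$ is connected, and a connected dominating set contains all cut vertices. The other statements hold because $N[u]\cap W=N[\phi(u)]\cap W$.
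\end{proof}

\begin{remark}
Take any $\alpha$-acyclic hypergraph with $m\ge2$. Choose one vertex in each twin class and join it to a new vertex by an edge of size two. The chosen vertices are forced, hence so are the new ones, and the last part of Lemma~\ref{lem:forced} shows that the result is transparent. The operation preserves $\alpha$-, $\beta$- and $\gamma$-acyclicity. Thus every structure allowed at one of these levels occurs inside a transparent hypergraph at that level.
\end{remark}

\section{Layers of Acyclic Hypergraphs}

Without orderliness the skeleton need not be a tree, and we work with distance layers instead. Fix a root $r$, and put $\ell(x)=d(r,x)$ and $L_j=\{x:\ell(x)=j\}$. The \emph{parents} of $x$ are its neighbors in the preceding layer. For $j\le\ell(x)$, let
\[
A_j(x)=\{a\in L_j:d(a,x)=\ell(x)-j\}.
\]
A \emph{$j$-component} is a component of the subgraph induced by the layers beyond $L_j$. We first collect some standard properties of chordal graphs.

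\begin{lemma}\label{lem:chordal}
Let $G$ be connected and chordal.
\begin{enumerate}
\item[(i)] The set $N(C)$ of outside neighbors of a $j$-component $C$ is a clique in $L_j$. Hence each $A_j(x)$ is a clique, and $G[L_0\cup\dots\cup L_j]$ is isometric.
\item[(ii)] If $\ell(z)\le j\le\ell(x)$, then $d(x,z)=\ell(x)-j+d(A_j(x),z)$.
\item[(iii)] If $\ell(x)=k\ge2$, then $A_{k-2}(p)=A_{k-2}(x)$ for some parent $p$ of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Two nonadjacent vertices of $N(C)$ are joined by an induced path through $C$ and by one through the layers before $L_j$. These would form a chordless cycle. For the consequences, note that $A_j(x)\subseteq N(C)$ for $x\in C$, and that any excursion of a path into $C$ can be shortened.

(ii) Let $a$ be the first vertex in $L_j$ on a shortest path from $x$ to $z$. If $a\notin A_j(x)$, then $d(x,a)>\ell(x)-j$ and, by (i), $a$ has a neighbor in $A_j(x)$. So some shortest path meets $A_j(x)$.

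(iii) Both $A_{k-1}(x)$ and $A_{k-2}(x)$ are cliques. Two parents of $x$ with incomparable parent sets would therefore give a chordless $4$-cycle.
\end{proof}

For the rest of this section and in Section~\ref{sec:gamma}, $H$ is $\gamma$-acyclic. We fix $v_1\in V$ and take as root an auxiliary twin of $v_1$, not counted in $V$. Thus $\ell(x)=\rho(v_1,x)\ge1$ for $x\in V$. For $x,y\in V$ and $j\ge1$, put
\[
s(x,y)=\ell(x)+\ell(y)-\rho(x,y),\qquad s_t=\min\{s,t\},\qquad
\Gamma_j(x)=\{y\in V:s(x,y)\ge2j-1\}.
\]
We have $0\le s(x,y)\le2\min\{\ell(x),\ell(y)\}$ and $s(x,x)=2\ell(x)-1$. In particular, $\Gamma_j(x)$ contains $x$ if $\ell(x)\ge j$ and is empty otherwise.

The graphs of $\gamma$-acyclic hypergraphs are known as Ptolemaic graphs. Part (a) below and the layer properties in its proof are forms of classical facts about them \citep{Howorka,BM}. The bounds in terms of $\Delta$ will control the cost of our algorithm.

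\begin{lemma}\label{lem:gamma}
Each edge contains at most $\Delta+1$ twin classes. Moreover:
\begin{enumerate}
\item[(a)] If $s(x,y)>t$, then $s_t(x,w)=s_t(y,w)$ for all $w\in V$.
\item[(b)] Let $j\ge0$. If $X\subseteq V$ is twin-free and $s(x,y)\in\{2j-1,2j\}$ for all distinct $x,y\in X$, then $|X|\le2\Delta+2$.
\item[(c)] Let $j\ge1$ and $w\in V$. The vertices $x$ with $\ell(x)\ge j$ and $s(x,w)\ge2j-2$ have at most $2\Delta+1$ different sets $\Gamma_j(x)$.
\item[(d)] Let $u,v,z,z'$ lie in layers $j$ or beyond, where $j\ge1$, and let $z,z'\in R\subseteq V$. If
\[
\Gamma_j(u)\cap R=\Gamma_j(z)\cap R\ \ne\ \Gamma_j(z')\cap R=\Gamma_j(v)\cap R,
\]
then $u\in\Gamma_j(v)$ if and only if $z\in\Gamma_j(z')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed edge $e$, there are at most $\Delta+1$ nonempty sets $e\cap f$, $f\in E$. By $\gamma$-acyclicity, any two are nested or disjoint. The twin class of a vertex of $e$ is determined by the smallest such set containing it, which proves the first statement.

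No neighborhood $N(y)$ contains an induced path $a,b,c,c'$. Otherwise, edges containing $\{a,b,y\}$, $\{c,c',y\}$ and $\{b,c,y\}$ would form the forbidden pattern on $\{b,y,c\}$. We use this twice.

\emph{Adjacent vertices $a,a'\in L_j$ have the same parents.} This is clear for $j=1$, and we use induction. Suppose that $p$ is a parent of $a$ but not of $a'$, and let $p'$ be a parent of $a'$. Then $p'$ is adjacent to $p$ by Lemma~\ref{lem:chordal}(i), and hence to $a$ by chordality. For a common parent $q$ of $p$ and $p'$, the path $q,p,a,a'$ is induced and lies in $N(p')$, a contradiction.

Since the parents of a vertex form a clique, it follows that $A_j$ takes the same value at both ends of every edge of a $j$-component $C$. Thus $A_j(x)=N(C)$ for all $x\in C$.

\emph{All members of $A_j(x)$ have the same closed neighborhood in $G[L_j]$.} Distinct members $a,a'$ are adjacent and have a common neighbor $c\in L_{j+1}$. Suppose that $b\in L_j$ is in $N[a]\setminus N[a']$. Then $b$ is not a parent of $c$, and $a,a',b$ have a common parent $p$. So $c,a',p,b$ is an induced path in $N(a)$, a contradiction.

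Now let $x\ne y$ lie in layers $j$ or beyond. If a shortest path between them meets $L_j$, its first and last vertices there belong to $A_j(x)$ and $A_j(y)$. Otherwise $A_j(x)=A_j(y)$ and $s(x,y)\ge2j$. In both cases,
\begin{equation}\label{eq:s}
s_{2j}(x,y)=2j-d(A_j(x),A_j(y)).
\end{equation}
Choose $a_j(x)\in A_j(x)$ for each $x$ with $\ell(x)\ge j$. For $j\ge1$ we obtain, also when $x=y$,
\begin{equation}\label{eq:gamma}
y\in\Gamma_j(x)\iff a_j(x)\text{ and }a_j(y)\text{ are equal or adjacent}.
\end{equation}

(a) We may assume that $x\ne y$ and $t=s(x,y)-1\ge0$. Replacing $w$ by a new twin, we may also assume that $w\notin\{x,y\}$. Let $j=\lfloor t/2\rfloor$. As $y\in\Gamma_{j+1}(x)$, the vertices $x$ and $y$ lie in one $j$-component, so $A_i(x)=A_i(y)$ for all $i\le j$. Equation~\eqref{eq:s} at layer $\min\{j,\ell(w)\}$ gives $s_{2j}(x,w)=s_{2j}(y,w)$. If $t=2j+1$, then in addition $A_{j+1}(x)$ meets $A_{j+1}(y)$. Hence $\Gamma_{j+1}(x)=\Gamma_{j+1}(y)$, which extends the equality to $s_t$.

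(b) Assume that $|X|\ge2$, so that $\ell\ge j$ on $X$. The vertices $a_j(x)$, $x\in X$, form a clique and so lie in an edge $e$. At most $\Delta+1$ members of $X$ lie in $L_j$, as these belong to $e$. For each other member $x$, choose an edge containing the adjacent vertices $a_j(x)$ and $a_{j+1}(x)$. These edges meet $e$, and they are distinct by \eqref{eq:gamma} at layer $j+1$. So there are at most $\Delta+1$ of them.

(c) All vertices of a component of $G[L_j]$ have a common parent. So $G[L_j]$ has no induced path or cycle on four vertices, and adjacent vertices have nested closed neighborhoods in it. If there is any $x$ as in (c), then $\ell(w)\ge j-1$. Let $W$ be the union of the components of $G[L_j]$ with a parent in $A_{j-1}(w)$. By \eqref{eq:s}, $W$ contains $a_j(x)$ for every such $x$. Each maximal clique of $G[W]$ extends to a different edge of $H$ meeting the clique $A_{j-1}(w)$, so there are at most $\Delta+1$ of them. Assign to each vertex of $W$ the set of these cliques that contain it. Any two assigned sets are nested or disjoint, so there are at most $2(\Delta+1)-1$ different ones. By \eqref{eq:gamma}, the set assigned to $a_j(x)$ determines $\Gamma_j(x)$.

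(d) The nesting just observed shows that $\Gamma_j(x)$ and $\Gamma_j(y)$ are nested whenever $y\in\Gamma_j(x)$. If $z\notin\Gamma_j(z')$, then $z\in\Gamma_j(u)\setminus\Gamma_j(v)$ and $z'\in\Gamma_j(v)\setminus\Gamma_j(u)$, so $u\notin\Gamma_j(v)$. Suppose that $z\in\Gamma_j(z')$. By symmetry, assume that some $y\in R$ lies in $\Gamma_j(z)\setminus\Gamma_j(z')$. Then $\Gamma_j(u)$ contains both $z'$ and $y$, so $\Gamma_j(u)\supseteq\Gamma_j(z')\ni v$.
\end{proof}

As a first application, we describe transparent $\gamma$-acyclic hypergraphs without reference to distances. A \emph{module} is a vertex set $M$ such that each vertex outside $M$ is adjacent to all of $M$ or to none of it.

\begin{proposition}\label{prop:module}
Let $H$ be $\gamma$-acyclic and let $Z$ be closed in $U$. If $u,v\in U$ have different rows on $Z$, then $\rho(u,v)=\rho(\phi(u),\phi(v))$. Consequently, $H$ is transparent if and only if every module with a member adjacent to all its other members is a clique.
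\end{proposition}

\begin{proof}
Choose $v_1\in Z$ at which the rows differ, say $k=\ell(u)<\ell(v)$. Then $\ell(\phi(v))=\ell(v)$ and $s(v,\phi(v))=2\ell(v)-1>2k$. Since $s(\cdot,u)\le2k$, Lemma~\ref{lem:gamma}(a) gives $s(v,u)=s(\phi(v),u)$. Hence $\rho(v,u)=\rho(\phi(v),u)=\rho(\phi(v),\phi(u))$.

So if $Z$ is a decoy in $V$, some two nonadjacent vertices $u,v$ have the same row. The vertices with this row form a module in which $\phi(u)$ is adjacent to all others. Conversely, if a module $M$ is not a clique and $z\in M$ is adjacent to the rest of $M$, then $(V\setminus M)\cup\{z\}$ is a decoy.
\end{proof}

\begin{proposition}\label{prop:orderly}
In an orderly hypertree, every decoy in any set $U$ is a clique. Every set $U$ containing two vertices at distance at least three is transparent.
\end{proposition}

\begin{proof}
Let $Z$ be a decoy in $U$. By Proposition~\ref{prop:module}, two nonadjacent vertices $u,v$ have the same row as some $z\in Z$. Take edges $e\supseteq\{u,z\}$ and $f\supseteq\{v,z\}$. By orderliness, $S=e\cap f$ is the twin class of $z$, and it separates the classes of $u$ and $v$ in the skeleton. Any $y\notin S$ is thus separated by $S$ from one of them, say $u$. Then $d(y,u)=d(y,z)+1$, so $y\notin Z$. Hence $Z\subseteq S$. All rows of vertices in $U$ now consist of ones, so $U\subseteq N[z]$.
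\end{proof}

\section{Learning $\gamma$-Acyclic Hypergraphs With $\SP$-Queries}\label{sec:gamma}

\paragraph{Online Learning.}
The vertices $v_1,v_2,\dots$ arrive in an arbitrary order, and only vertices that have arrived may be queried. Answers are distances in the whole target, so shortest paths may use vertices that have not yet been seen.

Let $U$ be the set of vertices that have arrived. Our learner keeps an ordered set $Z\subseteq U$, initially $\{v_1\}$. To \emph{promote} a vertex is to append it to $Z$. Between insertions, the following invariant holds:
\begin{quote}
$Z$ is closed in $U$, its members have different rows on $Z$, and $\rho$ is known on $U\times Z$.
\end{quote}
Thus $Z$ is twin-free and $|Z|\le m(\Delta+1)$. When a vertex $v$ arrives, the query $(v,v_1)$ gives $\ell(v)$. From then on, knowing $\rho(v,z)$ is the same as knowing $s(v,z)$. The insertion has three phases.

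Say that $x$ and $y$ \emph{agree at level $t$} if $s_t(x,z)=s_t(y,z)$ for all $z\in Z$. This partitions $Z$ into \emph{$t$-classes}. For $t\le0$ there is only one.

\begin{claim}\label{clm:classes}
If $x\in Z$ and $2\ell(x)\le t$, then $x$ is alone in its $t$-class. Each $(t-1)$-class contains at most $2\Delta+2$ different $t$-classes.
\end{claim}

\begin{proof}
Let $2\ell(x)\le t$ and let $y\in Z$ agree with $x$ at level $t$. Since $s(x,x)<t$, we get $s(x,x)=s(x,y)=s(y,y)$. So $\ell(y)=\ell(x)$, truncation at $t$ has no effect on either vertex, and their rows are equal. Hence $x=y$.

In a $(t-1)$-class with at least two members we therefore have $2\ell(x)\ge t$, and so $s(x,y)\ge t-1$, for all members $x,y$. If $t$ is odd, apply Lemma~\ref{lem:gamma}(c). If $t$ is even, members of different $t$-classes have $s\le t$ by Lemma~\ref{lem:gamma}(a), and Lemma~\ref{lem:gamma}(b) applies.
\end{proof}

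\subsection{Phase 1: locating the new vertex}

\begin{lemma}\label{lem:locate}
With $O(\Delta\log_\Delta m)$ queries one can find $z_0\in Z$ such that $t_0=s(v,z_0)$ satisfies $t_0\ge1$ and $s(v,z)\le t_0+1$ for all $z\in Z$.
\end{lemma}

\begin{proof}
Consider first the problem of identifying a hidden member $y$ of $Z$ by asking for values $s(y,w)$, $w\in Z$. Given candidates $\mathcal Y'\subseteq Z$, let $f(w)$ be an integer median of the values $s(y,w)$, $y\in\mathcal Y'$. We construct a set $W\subseteq Z$ of size at most $4\Delta+5$ on which $s(y,\cdot)=f$ for at most one $y\in Z$.

Let $t$ be largest such that some $z\in Z$ has $2\ell(z)>t$ and $s_t(z,\cdot)=\min\{f,t\}$ on $Z$. The value $t=0$ qualifies. Put $z$ in $W$. For $t'\in\{t,t+1\}$ and each $t'$-class inside the $(t'-1)$-class of $z$, add to $W$ a vertex at which the common function $s_{t'}(y,\cdot)$ of that class differs from $\min\{f,t'\}$, if there is one. Claim~\ref{clm:classes} bounds $|W|$.

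Suppose that $s(y,\cdot)=f$ on $W$. As $s(z,z)\ge t$, we have $s(y,z)=f(z)\ge t$. By Lemma~\ref{lem:gamma}(a), $y$ agrees with $z$ at level $t-1$. The choice of $W$ then shows that $y$ agrees with $z$ at level $t$, and next that $s_{t+1}(y,\cdot)=\min\{f,t+1\}$ on $Z$. By maximality, $2\ell(y)\le t+1$. So $y$ is unique by Claim~\ref{clm:classes}.

Apply Lemma~\ref{lem:search} with the tests ``$s(y,w)<f(w)$'' and ``$s(y,w)>f(w)$'' for $w\in W$. This identifies $y$ with $O(\Delta\log_\Delta m)$ questions. Add a last question with $w=y$.

Now run this procedure with the answers $s(v,w)$, stopping early if no member of $Z$ is consistent with them. Let $z_0$ maximize $s(v,\cdot)$ among the queried vertices and $v_1$. Then $t_0\ge s(v,v_1)=1$. If some $y\in Z$ had $s(v,y)>t_0+1$, Lemma~\ref{lem:gamma}(a) would give $s(y,w)=s(v,w)$ for every queried $w$. The run would then be the run for $y$, and $y$ would have been queried. This contradicts the choice of $z_0$.
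\end{proof}

\subsection{Phase 2: computing the row of the new vertex}

By Lemma~\ref{lem:gamma}(a), $v$ agrees with $z_0$ at level $t_0-1$. It therefore suffices to compute $s_t(v,\cdot)$ on $Z$ from $s_{t-1}(v,\cdot)$, for $t=t_0$ and then for $t=t_0+1$. If $2\ell(v)<t$ there is nothing to do, so assume that $2\ell(v)\ge t$.

For $b\in Z$, let $\mu(b)$ be the largest value of $s(b,y)$ over the vertices $y$ preceding $b$ in $Z$, with $\mu(v_1)=0$. This number never changes. The learner can compute
\[
B=\{b\in Z:\ \mu(b)\le t,\ \ 2\ell(b)\ge t,\ \ s(v,b)\ge t-1,\ \ b\text{ agrees with }v\text{ at level }t-1\}.
\]
Only the values on $B$ have to be found. Indeed, if $\mu(b)>t$, then $s_t(v,b)=s_t(v,y)$ for a known earlier vertex $y$, and every other $b\notin B$ has $s(v,b)<t$. Both statements follow from Lemma~\ref{lem:gamma}(a). By the definition of $B$,
\begin{equation}\label{eq:B}
s(b,b')\in\{t-1,t\}\quad\text{for distinct }b,b'\in B.
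\end{equation}
There are two cases.

\medskip\noindent($t$ is even) By Lemma~\ref{lem:gamma}(b), $|B|\le2\Delta+2$. Query $v$ against all of $B$.

\medskip\noindent($t=2j-1$) Group the members $b$ of $B$ according to $\Gamma_j(b)\cap B$. By Lemma~\ref{lem:gamma}(c) and (b), there are at most $2\Delta+1$ groups, each of size at most $2\Delta+2$. Let $R$ contain one member of each group. The sets $\Gamma_j(z)\cap R$, $z\in R$, are distinct, since a vertex of $B$ that distinguishes two members of $R$ can be replaced by the chosen member of its group. Query $v$ against $R$.

If $\Gamma_j(v)\cap R=\Gamma_j(z')\cap R$ for some $z'\in R$, query $v$ against the group of $z'$. Lemma~\ref{lem:gamma}(d) determines the values on all other groups. If there is no such $z'$, query $v$ against all of $B$. We call this a \emph{scan}.

\medskip
A single scan can be expensive, but it happens only when $v$ is new in the following sense. Call $v\notin Z$ \emph{$j$-new} if $\ell(v)\ge j$ and $\Gamma_j(v)\cap Z\ne\Gamma_j(z)\cap Z$ for all $z\in Z$ with $\ell(z)\ge j$. A $j$-new vertex has no representative, since equal rows on $Z$ imply equal layers.

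\begin{claim}\label{clm:scan}
If a scan takes place at $t=2j-1$, then $v$ is $j$-new.
\end{claim}

\begin{proof}
Otherwise, let $z$ be the earliest member of $Z$ with $\ell(z)\ge j$ and $\Gamma_j(z)\cap Z=\Gamma_j(v)\cap Z$. Then $s(v,z)\ge t$, so $z$ agrees with $v$ at level $t-1$. Also $\mu(z)\le t$, since an earlier $y$ with $s(y,z)>t$ would have $\Gamma_j(y)=\Gamma_j(z)$. So $z\in B$, and the member of $R$ in its group can serve as $z'$.
\end{proof}

\subsection{Phase 3: making $Z$ closed again}

Add the arriving vertex to $U$. While some vertex of $U$ has no representative, promote such a vertex. If some vertices $x\in U\setminus Z$ are $\ell(x)$-new, choose one of these with $\ell(x)$ smallest. Otherwise choose arbitrarily. If any promotion takes place, the arriving vertex is the first to be promoted.

Let $v$ now denote any vertex about to be promoted. Its row on $Z$ is known. The learner needs $s(u,v)$ for every other $u\in U\setminus Z$. Let $k=\ell(u)$, and let $z$ be the representative that $u$ had before the current insertion. Then $s(u,z)=2k-1$, so $s_{2k-2}(u,v)=s_{2k-2}(z,v)$. Apply the first rule that fits.
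\begin{enumerate}
\item If $\ell(v)<k$ or $s(z,v)<2k-2$, then $s(u,v)=s(z,v)$. In the remaining cases, $\ell(v)\ge k$ and $2k-2\le s(u,v)\le2k$.
\item If $s(v,y)>2k$ for some $y\in Z$, then $s(u,v)=s(u,y)$ by Lemma~\ref{lem:gamma}(a).
\item If $v$ is $k$-new, or if $\Gamma_k(v)\cap Z=\Gamma_k(u)\cap Z$, ask the query $(u,v)$.
\item Otherwise $u$ is not $k$-new either. For if it were, the order of promotion would make $v$ an $\ell(v)$-new vertex with $\ell(v)\le k$, and hence $k$-new. So Lemma~\ref{lem:gamma}(d), with $R=Z$, determines whether $s(u,v)\ge2k-1$. Also $s(u,v)\ne2k$ by Lemma~\ref{lem:gamma}(a), because $\Gamma_k(u)\ne\Gamma_k(v)$. Thus $s(u,v)$ is known.
\end{enumerate}

\subsection{Correctness and Query Complexity}

Phases 1 and 2 find the row of the arriving vertex, and Phase 3 restores the invariant. Apart from scans and Rule~3, an insertion costs $O(\Delta\log_\Delta m)$ queries. We show that, over the whole run, scans and Rule~3 cost $O(\Delta)$ queries per vertex.

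Two vertices that are $j$-new when promoted have different sets $\Gamma_j$. Lemma~\ref{lem:gamma}(c) therefore gives:
\begin{quote}
$(*)$\quad For fixed $w$ and $j$, at most $2\Delta+1$ vertices $v$ with $s(v,w)\ge2j-2$ are $j$-new when promoted.
\end{quote}

\paragraph{Scans.}
Charge the query to the earliest member of $B$ to $v$, and every other query $(v,b)$ to $b$. By \eqref{eq:B}, such a vertex $b$ has $\mu(b)\in\{2j-2,2j-1\}$, so $j$ is determined by $b$. We have $s(v,b)\ge2j-2$, and by Claim~\ref{clm:scan} the vertex $v$ is $j$-new and is the next to be promoted. By $(*)$, each $b$ is charged at most $2\Delta+1$ times.

\paragraph{Rule 3.}
Charge the query to $u$. By $(*)$, at most $2\Delta+1$ charges come from $k$-new vertices. Each of the other charging vertices $v$ satisfies, when promoted,
\[
\Gamma_k(v)\cap Z=\Gamma_k(u)\cap Z\qquad\text{and}\qquad s(v,y)\le2k\ \text{ for all }y\in Z.
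\]
Those that lie in $\Gamma_k(u)$ thus have pairwise values $s\in\{2k-1,2k\}$, and there are at most $2\Delta+2$ of them by Lemma~\ref{lem:gamma}(b). If $v$ and a later $v'$ both lie outside $\Gamma_k(u)$, then $v\in\Gamma_k(v)\setminus\Gamma_k(v')$. So there are at most $2\Delta+1$ of these by Lemma~\ref{lem:gamma}(c). In total, $u$ is charged at most $6\Delta+4$ times.

\medskip
After each insertion the learner proposes $\rho(\phi(u),\phi(v))$ as the distance between distinct $u,v\in U$. Together with Proposition~\ref{prop:module}, we have proved our first main result.

\begin{theorem}\label{thm:online}
There is a deterministic online learner with the following guarantee for every $\gamma$-acyclic target, every order of arrival and every $i$. It asks $O(i\Delta\log_\Delta m)$ $\SP$-queries during the first $i$ insertions. It then holds a set $Z$ closed in $U=\{v_1,\dots,v_i\}$, and its proposed distance is correct for every pair with different rows on $Z$. If $U$ is transparent, all proposed distances within $U$ are correct.
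\end{theorem}

Transparency is needed only for the prefix at hand. Earlier prefixes may have decoys.

\subsection{Offline Learning and Orderly Hypertrees}

\begin{corollary}\label{cor:orderly}
Transparent $\gamma$-acyclic hypergraphs can be learned with $O(n\Delta\log_\Delta m)$ $\SP$-queries. They include all orderly hypertrees of diameter at least three. Moreover, for an orderly hypertree the distances within every prefix can be determined online with $O(h^2+i\Delta\log_\Delta m)$ queries for the first $i$ insertions, where $h\le i$ is the length of the longest initial segment of these insertions that lies in one edge.
\end{corollary}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:online} with $i=n$ and Proposition~\ref{prop:orderly}. For the last, query all pairs until two nonadjacent vertices have arrived, as in \citet{F25}. Then start our learner with these two, followed by the other vertices. Both enter $Z$, so $Z$ is never a decoy by Proposition~\ref{prop:orderly}.
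\end{proof}

\subsection{Asymptotic Optimality for Randomized Learners}

\citet{F25}, following \citet{KZZ}, prove a matching lower bound for deterministic learners. We use essentially their family of targets. The idea of replacing distance queries by coordinate comparisons and counting the negative answers is due to \citet{BG}. Combined with a count of transcripts, it gives a randomized bound in which $m$ need not be large compared with $\Delta$.

\begin{theorem}\label{thm:lb1}
Let $4\le\Delta\le m$ and $n\ge2m+2$. Every randomized learner needs $\Omega(n\Delta\log_\Delta m)$ $\SP$-queries for the $n$-vertex orderly hypertrees of diameter at least three with at most $m$ edges, edge degree at most $\Delta$ and $\kappa\le\Delta^2$.
\end{theorem}

\begin{proof}
Let $D=\lfloor\Delta/2\rfloor$, and let $k\ge1$ be largest with $D+\dots+D^k+2\le m$. Then $m<\Delta^{k+1}$, so $k\ge\frac12\log_\Delta m$. Take the complete $D$-ary tree of depth $k$ and attach a path of length two to its root. Make each of the remaining $n'\ge n/2$ vertices a twin of some leaf, specified by an address in $\{1,\dots,D\}^k$. This gives $D^M$ targets, where $M=n'k$. They are orderly hypertrees with diameter at least three, edge degree at most $2D$ and $\kappa\le1+(D+1)^2\le\Delta^2$.

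The vertices of the tree have known addresses of length at most $k$, empty for the root and the attached path. The answer to a query is determined by the length of the common prefix of the two addresses. Simulate it by comparing coordinates until the first mismatch, so that it produces at most one ``no''. Omit any comparison whose answer ``yes'' follows by transitivity from earlier ones. In each coordinate there are $n'$ unknowns and $D$ distinct constants, and each remaining ``yes'' merges two classes of these items. So there are at most $M$ answers ``yes'' in all.

A deterministic learner with $q$ queries thus becomes a binary decision tree with at most $\binom{q+M}{M}$ leaves. Suppose that it is correct on two thirds of the targets, and put $x=q/M$. Then
\[
(2D/3)^M\le\tfrac23D^M\le\binom{q+M}{M}\le\bigl((1+x)(1+1/x)^x\bigr)^M .
\]
The function $(1+x)(1+1/x)^x$ tends to $1$ as $x\to0$ and is at most $e(1+x)$. As $2D/3\ge4/3$, we get $x=\Omega(D)$.
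\end{proof}

\section{Learning $\alpha$-Acyclic Hypergraphs With $\SP$-Queries}

Now let $H$ be any $\alpha$-acyclic hypergraph, with $V$ known in advance. Choose a root $r\in V$ and find the layers with $n-1$ queries. The learner keeps sets $Z\subseteq U\subseteq V$, both initially $\{r\}$, with this invariant:
\begin{quote}
$Z$ is twin-free, $G[Z]$ is connected, every vertex of $U\setminus Z$ has a neighbor in $Z$, and adjacency is known on $U\times Z$.
\end{quote}
Call $(u,z)$ a \emph{near pair} if $d(u,z)\le2$ and $z$ belongs to the final set $Z$. There are at most $n\kappa$ near pairs.

\subsection{Maintaining the Representatives}

\begin{claim}\label{clm:local}
Two adjacent vertices of $U\setminus Z$ have a common neighbor in $Z$. The neighbors in $Z$ of any vertex $v\notin Z$ induce a connected graph.
\end{claim}

\begin{proof}
Join the two adjacent vertices by a shortest path with nonempty interior in $Z$. It closes an induced cycle, which must be a triangle. For the second statement, take a shortest path in $G[Z]$ between two neighbors of $v$. If it contained a non-neighbor of $v$, then $v$ would lie on a chordless cycle of length at least four.
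\end{proof}

The learner uses three operations.

\paragraph{Promote.} Given $p\in U\setminus Z$ with no twin in $Z$, query $p$ against each $u\in U\setminus Z$ that shares a neighbor in $Z$ with it. Then add $p$ to $Z$. Each query is charged to the near pair $(u,p)$.

\paragraph{Admit.} Given $v\notin U$ and one of its neighbors in $Z$, find all its neighbors in $Z$ by a graph search that continues only from neighbors of $v$. Then add $v$ to $U$. This takes at most $\kappa$ queries.

\medskip\noindent
By Claim~\ref{clm:local}, both operations preserve the invariant. The third operation deals with shortcuts through vertices outside $Z$. It is used only when $G[U]$ is isometric.

\paragraph{Close.} Repeat the following until neither step applies.
\begin{enumerate}
\item If some $u\in U$ has $N[u]\cap Z\ne N[z]\cap Z$ for all $z\in Z$, promote $u$.
\item Otherwise, look for $u\in U\setminus Z$ and adjacent $b,c\in Z$ at distances two and three from $u$ in $G[Z\cup\{u\}]$, such that the pair $(u,b)$ is unmarked. Mark this pair permanently and query $(u,c)$. If the answer is $2$, promote $u$.
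\end{enumerate}
The query in Step 2 is charged to the near pair $(u,b)$.

\begin{lemma}\label{lem:close}
Close preserves the invariant. When it ends,
\begin{equation}\label{eq:closed}
\rho(u,z)=1+d_{G[Z]}(N[u]\cap Z,\,z)\qquad\text{for all }u\in U,\ z\in Z.
\end{equation}
In particular, $G[Z]$ is isometric, $Z$ is closed in $U$, and $\rho$ is known on $U\times Z$.
\end{lemma}

\begin{proof}
Whenever Step 1 does not apply, two vertices of $Z$ at distance two have a common neighbor in $Z$. Indeed, they have a common neighbor $w\in U$, and some member of $Z$ has the same closed neighborhood in $Z$ as $w$.

A vertex promoted in Step 1 clearly has no twin in $Z$. If a vertex $u$ promoted in Step 2 had a twin in $Z$, that twin would share a neighbor in $Z$ with $c$. So would $u$, contrary to the choice of $c$. Hence the invariant is preserved.

We next show that, at the end, any $u\in U$ and $c\in Z$ with $d(u,c)=2$ have a common neighbor in $Z$. Suppose not. Then $u\notin Z$, and there is a common neighbor $y\in U\setminus Z$. By Claim~\ref{clm:local}, $u$ and $y$ have a common neighbor $w\in Z$, and $w\notin N[c]$. Choose $b\in Z$ with $N[b]\cap Z=N[y]\cap Z$. Then $b$ is adjacent to $w$ and $c$, and hence not to $u$. So $b$ and $c$ are at distances two and three from $u$ in $G[Z\cup\{u\}]$, and $(u,b)$ must be marked. As $u$ was not promoted, $d(u,c')=3$ for some neighbor $c'\in Z$ of $b$. But $y$ is adjacent to both $u$ and $c'$, a contradiction.

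In \eqref{eq:closed} the left side is clearly at most the right side, with equality if $d(u,z)\le1$. We use induction on $t=d(u,z)\ge2$. Take a neighbor $y\in U$ of $u$ with $d(y,z)=t-1$. By induction, some $c\in N[y]\cap Z$ has $d_{G[Z]}(c,z)=t-2$. Then $d(u,c)=2$, and a common neighbor of $u$ and $c$ in $Z$ gives \eqref{eq:closed}. Finally, the row of $u$ depends only on $N[u]\cap Z$, so $Z$ is closed because Step 1 does not apply.
\end{proof}

\subsection{Adding a Layer}

The following search takes the place of a separator search in a tree.

\begin{lemma}\label{lem:clique}
Let $F$ be a known connected chordal graph in which each maximal clique meets at most $\Delta$ others. Let $Y$ be a hidden member of a known family $\mathcal Y$ of nonempty cliques. A maximal clique meeting $Y$ can be found by asking for $O(\Delta\log_\Delta|\mathcal Y|+\Delta)$ values $d_F(Y,z)$.
\end{lemma}

\begin{proof}
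Fix a join tree of the maximal cliques, and give each candidate a \emph{home} node containing it. For $\mathcal Y'\subseteq\mathcal Y$, choose a node $K$ such that each branch at $K$ contains the homes of at most half of $\mathcal Y'$.

Consider a branch, with node $K'$ next to $K$. The set $S=K\cap K'$ separates the other vertices occurring in this branch from the rest of $F$. Choose $x\in K\setminus K'$ and $x'\in K'\setminus K$. Both are adjacent to all of $S$, and every path from $Y$ to the one on the side opposite its home meets $S$. Hence
\[
\max\{d_F(Y,x),d_F(Y,x')\}=d_F(Y,S)+1 .
\]
For each node $J$ of the branch that meets $K$, choose $w_J\in J\setminus K$ and form the test ``$d_F(Y,w_J)\le d_F(Y,S)$''. It needs three values, and it fails unless the home of $Y$ is in the branch. All branches together give at most $\Delta$ tests, each passed by at most half of $\mathcal Y'$.

Suppose that $Y\cap K=\emptyset$, and consider the branch containing the home of $Y$. The last two vertices of a shortest path from $Y$ to $S$ lie in a node $J$ of this branch that meets $K$. The test for $J$ is then passed. So $Y$ meets $K$ if all tests fail, and Lemma~\ref{lem:search} completes the proof.
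\end{proof}

Stage $k$ begins with $U=L_0\cup\dots\cup L_{k-1}$ and with the conclusions of Lemma~\ref{lem:close} in force. Stage 1 admits all neighbors of $r$ and calls Close. For $k\ge2$, the stage has two parts.

\paragraph{Finding a vertex at distance two.}
For each $v\in L_k$ we first find $q_v\in Z\cap L_{k-2}$ with $d(v,q_v)=2$. If $k=2$, take $q_v=r$. Otherwise let $F=G[Z\setminus L_{k-1}]$, which is isometric by Lemma~\ref{lem:chordal}(i) applied to $G[Z]$. Different maximal cliques of $F$ extend to different edges of $H$, so each meets at most $\Delta$ others.

Let $p$ be a parent of $v$ as in Lemma~\ref{lem:chordal}(iii). Its representative $y=\phi(p)$ lies in $L_{k-1}$, because $r\in Z$ and $k\ge3$. Let $Y$ be the set of parents of $y$ in $Z$, a nonempty clique. Lemma~\ref{lem:chordal}(ii), applied in $G$ and in $G[Z]$, gives
\[
d(v,z)=1+d(p,z)=1+d(y,z)=2+d_F(Y,z)\qquad\text{for every vertex }z\text{ of }F .
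\]
There are at most $|Z|\le m\kappa$ candidates for $Y$, one for each member of $Z\cap L_{k-1}$. Use Lemma~\ref{lem:clique} to find a maximal clique of $F$ meeting $Y$. Querying $v$ against its at most $\kappa$ vertices yields $q_v$.

\paragraph{Admitting the layer.}
Now take the vertices $v\in L_k$ in turn. Query $v$ against the at most $\kappa$ vertices of $N(q_v)\cap Z$. If none is adjacent to $v$, query $v$ against all of $N(q_v)\cap U$. This finds a common neighbor $p$ of $v$ and $q_v$. It has no twin in $Z$, since such a twin would have been found first. Promote $p$, and charge each query $(v,u)$ of the second kind to the near pair $(u,p)$. In either case $v$ now has a known neighbor in $Z$, and we admit it. When all of $L_k$ has been admitted, $G[U]$ is isometric, and we call Close.

\subsection{Correctness and Query Complexity}

After the last stage, $Z$ is closed in $V$ and all rows on $Z$ are known. If $H$ is transparent, this determines $\rho$ and hence $H$.

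Each near pair is charged at most three times. The uncharged queries number $O(\Delta\log_\Delta(m\kappa)+\Delta+\kappa)$ per vertex. We have $\Delta\log_\Delta\kappa\le\Delta$ if $\kappa\le\Delta$, and $\Delta\log_\Delta\kappa\le2\kappa$ otherwise. This proves our second main result.

\begin{theorem}\label{thm:alpha}
The class of all transparent $\alpha$-acyclic hypergraphs can be learned by a deterministic offline algorithm with $O(n(\Delta\log_\Delta m+\kappa))$ $\SP$-queries.
\end{theorem}

\begin{remark}
The vertices within distance two of a vertex are covered by at most $(\Delta+1)^2$ edges, and an edge contains at most $2^\Delta$ twin classes. So $\kappa\le(\Delta+1)^22^\Delta$. In particular, the bound is $O(n\Delta\log_\Delta m)$ whenever $\Delta\le\frac12\log_2\log_2m$.
\end{remark}

Together with Theorem~\ref{thm:hard} and Corollary~\ref{cor:orderly}, we obtain the dichotomy.

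\begin{corollary}\label{cor:dichotomy}
Let $\mathcal H$ be a class of $\alpha$-acyclic hypergraphs closed under isomorphism and blow-ups. If all its members are transparent, it can be learned with $O(n(\Delta\log_\Delta m+\kappa))$ $\SP$-queries, and with $O(n\Delta\log_\Delta m)$ if they are also $\gamma$-acyclic. Otherwise it requires $\Omega(n^2)$ queries, even for randomized learners and for some fixed values of $m$, $\Delta$ and $\kappa$.
\end{corollary}

\subsection{Necessity of the Additional Term}

\begin{theorem}\label{thm:lb2}
Consider randomized learners for transparent $n$-vertex hypergraphs of edge degree at most $\Delta$.
\begin{enumerate}
\item[(i)] If $\Delta\ge4$ and $n\ge\Delta^2$, the $\beta$-acyclic ones with at most $\Delta^2$ edges require $\Omega(n\Delta^2)$ $\SP$-queries.
\item[(ii)] If $\Delta\ge5$, $\Delta^2\le\kappa\le2^\Delta$ and $n\ge2\kappa$, the $\alpha$-acyclic ones with at most $2\Delta$ edges and at most $\kappa$ twin classes require $\Omega(n\kappa)$ $\SP$-queries.
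\end{enumerate}
\end{theorem}

\begin{proof}
In each part we give a base hypergraph with a twin class $S$ of size at least $n/2$ and a set $P$, such that each pair $(x,p)\in S\times P$ lies in exactly one edge $e$. The \emph{variant} for $(x,p)$ replaces $e$ by $e\setminus\{x\}$ and $e\setminus\{p\}$. This deletes only the adjacency between $x$ and $p$. Since $x$ has a twin in the base, only distances from $x$ can change.

We will check that the variants belong to the stated class, and that each distance differs from its base value in at most one variant. A deterministic learner with $q$ queries then makes the same run on all but $q$ variants, and so identifies at most $q+1$ of them. Hence $q=\Omega(n|P|)$.

(i) Let $t=\lfloor\Delta/2\rfloor$, and let $P$ be the disjoint union of sets $P_1,\dots,P_t$ of size $t$. The base has the edges $S\cup P_i$ and a pendant edge $\{p,p'\}$ for each $p\in P$. The variant for $(x,p)$ changes only $d(x,p)$ and $d(x,p')$. It has $t^2+t+1\le\Delta^2$ edges and edge degree at most $2t$.

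List its non-pendant edges starting with $e\setminus\{x\}$ and then $e\setminus\{p\}$. The edges of this list that contain any given vertex are consecutive. So every subfamily has a join tree, consisting of a path with the pendant edges attached, and the variant is $\beta$-acyclic. All members of $P$ are cut vertices. The closed neighborhood in $P$ is a different singleton for each pendant vertex. It has size $t$ for members of $P$, size $t^2-1$ for $x$, and size $t^2$ for the rest of $S$. By Lemma~\ref{lem:forced}, the variant is transparent.

(ii) Let $t=\Delta-2$. Let $P$ consist of $\lceil\kappa/8\rceil$ subsets of $\{1,\dots,t\}$ of size at least two, including the full set. This is possible since $\lceil\kappa/8\rceil\le2^{t-1}\le2^t-t-1$. The base has the edges
\[
e=S\cup P,\qquad f_j=\{c_j\}\cup\{p\in P:j\in p\},\qquad\{c_j,c_j'\}\qquad(1\le j\le t).
\]
The variant for $(x,p)$ changes $d(x,p)$. The only other changes are to $d(x,c_j)$ and $d(x,c'_j)$ when $p$ is the sole member of $P$ containing $j$. The variant has $2t+2\le2\Delta$ edges, edge degree at most $t+2$, and at most $|P|+2t+2\le\kappa$ twin classes. To obtain a join tree, attach $e\setminus\{p\}$ and all $f_j$ to $e\setminus\{x\}$, and attach $\{c_j,c_j'\}$ to $f_j$.

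The vertices $c_j$ are cut vertices. Each member of $P$ is identified by its neighbors among them, so it is forced as well. Closed neighborhoods in $P\cup\{c_1,\dots,c_t\}$ then identify $x$, each $c_j'$, and the twin class $S\setminus\{x\}$. By Lemma~\ref{lem:forced}, the variant is transparent.
\end{proof}

In part (i) we have $\Delta\log_\Delta m\le2\Delta$, so the bound of Theorem~\ref{thm:online} does not extend to the next level of the hierarchy. Part (ii) and Theorem~\ref{thm:lb1} show that Theorem~\ref{thm:alpha} is optimal up to a constant factor, as a function of $n$ and of upper bounds $m$, $\Delta$, $\kappa$ on the other parameters, whenever $\Delta\ge5$, $m\ge2\Delta$, $\Delta^2\le\kappa\le2^\Delta$ and $n\ge2\max\{m+1,\kappa\}$.

\section{Conclusions}

For acyclic hypergraphs whose vertices may be duplicated freely, decoys are the only obstruction to learning with $O(n\log m)$ $\SP$-queries at fixed edge degree. In their absence, the bound known for orderly hypertrees holds for all $\gamma$-acyclic hypergraphs. It holds for all $\alpha$-acyclic hypergraphs up to an additive term that cannot be avoided.

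Two questions remain. Our learner for $\alpha$-acyclic hypergraphs is offline, and we do not know whether its bound can be achieved for an arbitrary order of arrival. For transparent $\beta$-acyclic hypergraphs we have not determined the additive term as a function of $\Delta$ alone. Theorem~\ref{thm:lb2}(i) leaves open whether $O(n(\Delta\log_\Delta m+\Delta^2))$ queries suffice.

\begin{thebibliography}{99}

\bibitem[Angluin(1987)]{Angluin}
D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 75(2):87--106, 1987.

\bibitem[Bandelt and Mulder(1986)]{BM}
H.-J.~Bandelt and H.~M.~Mulder. Distance-hereditary graphs. \emph{Journal of Combinatorial Theory, Series B}, 41(2):182--208, 1986.

\bibitem[Bastide and Groenland(2025)]{BG}
P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. \emph{Random Structures and Algorithms}, 66(4), 2025. arXiv:2306.05979.

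\bibitem[Beeri et~al.(1983)]{BFMY}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{Journal of the ACM}, 30(3):479--513, 1983.

\bibitem[Buraczewski and Gawrychowski(2026)]{BuGa}
A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

\bibitem[Fagin(1983)]{Fagin}
R.~Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. \emph{Journal of the ACM}, 30(3):514--550, 1983.

\bibitem[Fallat et~al.(2024)]{F24}
S.~Fallat, V.~Maliuk, S.~A.~Mojallal, and S.~Zilles. Learning hypertrees from shortest path queries. In \emph{Proceedings of ALT}, 2024.

\bibitem[Fallat et~al.(2025)]{F25}
S.~Fallat, K.~Khodamoradi, D.~Kirkpatrick, V.~Maliuk, S.~A.~Mojallal, and S.~Zilles. Distance-based learning of hypertrees. arXiv:2511.22014, 2025.

\bibitem[Heged\"us(1995)]{Hegedus}
T.~Heged\"us. Generalized teaching dimensions and the query complexity of learning. In \emph{Proceedings of COLT}, pages 108--117, 1995.

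\bibitem[Hein(1989)]{Hein}
J.~J.~Hein. An optimal algorithm to reconstruct trees from additive distance data. \emph{Bulletin of Mathematical Biology}, 51(5):597--603, 1989.

\bibitem[Howorka(1981)]{Howorka}
E.~Howorka. A characterization of Ptolemaic graphs. \emph{Journal of Graph Theory}, 5(3):323--331, 1981.

\bibitem[Kannan et~al.(2018)]{KMZ}
S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms}, 14(4), 2018.

\bibitem[Kaudan and Nayyeri(2026)]{KN}
C.~Kaudan and A.~Nayyeri. Reconstructing bounded treelength graphs with linearithmic shortest path distance queries. arXiv:2603.10432, 2026.

\bibitem[King et~al.(2003)]{KZZ}
V.~King, L.~Zhang, and Y.~Zhou. On the complexity of distance-based evolutionary tree reconstruction. In \emph{Proceedings of SODA}, pages 444--453, 2003.

\bibitem[Moshkov(1983)]{Moshkov}
M.~Yu.~Moshkov. Conditional tests (in Russian). \emph{Problemy Kibernetiki}, 40:131--170, 1983.

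\bibitem[Rong et~al.(2021)]{Rong}
G.~Rong, W.~Li, Y.~Yang, and J.~Wang. Reconstruction and verification of chordal graphs with a distance oracle. \emph{Theoretical Computer Science}, 859:48--56, 2021.

\end{thebibliography}

\end{document}
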